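# Newton's Law of Viscosity and the Green–Kubo Formula for a Sheared Brownian Fluid in the Thermodynamic Limit

Claude

*Autonomous unpublished manuscript*

### Abstract

We study $N$ interacting Brownian particles in a periodic box of side $L$, in dimension $d\ge2$. They are driven by a shear force of amplitude $\eta$ whose profile, a sine for instance, has the period of the box and nondegenerate critical points. The interaction derives from a reflection-symmetric energy density of finite range, bounded together with its first three derivatives, and the temperature is high. We prove that the stationary shear stress, tested against smooth profiles, is asymptotically proportional to the local shear rate, with the infinite-volume Green–Kubo integral as coefficient. This holds whenever $L\to\infty$ at fixed density and $\eta/L\to0$. The thermodynamic limit therefore commutes with the limit of vanishing shear rate, and the forcing itself may diverge. We also show that the standard nonequilibrium estimator, started in the steady state, is consistent in this regime as soon as $t\to\infty$ and $\eta^2L^{d-2}t\to\infty$.

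## 1 Introduction

Nonequilibrium molecular dynamics computes the viscosity of a fluid by shearing it and dividing the average stress by the shear rate. Linear response theory identifies the result with a Green–Kubo integral when the forcing tends to zero at a fixed number of particles; see [13] and the review [2]. The viscosity of a material is defined by the opposite order of limits: the sample is macroscopic, and the shear rate is small only on the molecular scale. Perturbation theory does not relate the two. Particles are conserved, so that the relaxation time is at least of order $L^2$ in a box of side $L$. A fixed shear rate moreover requires a force of order $L$ on a typical particle.

The same question governs the cost of the method. The standard estimator has bias $\mathrm O(\eta)$ and variance $\mathrm O(\eta^{-2})$ for a forcing of amplitude $\eta$. Darshan, Eberle and Stoltz [4, 5] lower the variance to $\mathrm O(\eta^{-1})$ with a sticky coupling. Their main numerical test in [4] is an overdamped fluid of 18 particles under a sine shear $F$, with response $R=F\cdot\nabla U$, and they point out that their constants probably deteriorate with the dimension. This example raises two questions. How small must $\eta$ be in a large fluid, and does the simulation then measure the Green–Kubo viscosity?

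We answer them for this forcing and this response, for a class of short-range interactions with bounded energy density at high temperature. It suffices that $\eta=\mathrm o(L)$. In this range the stress obeys Newton's law with the Green–Kubo coefficient (Theorem 1). In the large-volume limit, the bias and the statistical error can both vanish at a fixed value of $\eta$ (Theorem 2). The class contains a smooth Widom–Rowlinson fluid, and smooth pair potentials which are switched off in overcrowded regions. It does not contain uncapped pair potentials, and in particular not the Lennard-Jones potential of [4]. We obtain no rate of convergence.

The closest earlier work is that of Joubaud and Stoltz [13] on sheared underdamped dynamics. They prove linear response at fixed $N$. The constancy of the ratio of stress to shear rate is postulated there and checked numerically, and Theorem 1 is an overdamped counterpart of this closure. Formal response formulas for sheared Brownian particles are given in [8]. For lattice gases, the relation between steady currents and the Green–Kubo formula is discussed in [14, 19]. Einstein relations in infinite volume have been proved for a single driven particle, for instance in [9, 15, 16]. Here every particle is driven, and one must exclude that the flow makes the density inhomogeneous on very large scales. To our knowledge, the exchange of limits has not been established before for a sheared particle system.

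**Outline.** Section 2 defines the dynamics and states the results. Section 3 shows that the shear stress relaxes at a speed independent of the volume. Section 4 proves that the steady state is homogeneous. Section 5 computes the finite-time response with a synchronous coupling. The theorems are proved in Section 6, and Section 7 discusses the assumptions. A resolvent estimate is deferred to Appendix A.

## 2 Linear Response of a Sheared Fluid

### 2.1 Definition of the Dynamics

Let $d\ge2$, let $L\ge10$ be an integer, and set $\mathbb T=(\mathbb R/L\mathbb Z)^d$. Open balls are denoted by $B(z,r)$, and $B=B(0,1)$. We consider on $\mathbb T^N$ the dynamics

$$
dX_i=\big(-\nabla_iU(X)+\eta F(X_i)\big)\,dt+\sqrt2\,dW_i,\qquad F(y)=h(y_2/L)\,e_1. \tag{1}
$$

The energy is the integral of an energy density:

$$
U(x)=\int_{\mathbb T}w_z(x)\,dz,\qquad w_z(x)=w(x_1-z,\dots,x_N-z),
$$

where differences are represented in $[-L/2,L/2)^d$. The inverse temperature $\beta$ has been absorbed in $U$, in $\eta$ and in the unit of time. We write $\sigma_a$ for the reflection which changes the sign of the $a$-th coordinate.

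**Assumption 1.** The function $w$ is defined on finite unordered configurations in $\mathbb R^d$, with $w(\emptyset)=0$. It depends only on the points in $B$, and is invariant under $\sigma_1$ and $\sigma_2$. For every $n$, it is smooth on $(\mathbb R^d)^n$ and satisfies

$$|\nabla^jw|\le\varepsilon,\qquad j=0,1,2,3,$$

where $|\cdot|$ is the norm of a multilinear form on the Euclidean space $\mathbb R^{dn}$.

**Assumption 2.** The profile $h$ is smooth and $1$-periodic, and its critical points are nondegenerate.

**Examples.** Let $m=\sum_i\lambda(x_i)$, where $\lambda\ge0$ is smooth, radial and supported in $B$. Since $|\nabla\lambda|^2\le C\lambda$, we have $|\nabla m|\le C\sqrt m$. Also $|\nabla^2m|+|\nabla^3m|\le C$, uniformly in $n$. Assumption 1 therefore holds, with $\varepsilon$ proportional to $\beta$, in the following two cases.

1. $w=\beta(1-\mathrm e^{-m})$. This is a smooth version of the Widom–Rowlinson fluid [21].
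2. $w=\beta\,\vartheta(m)\sum_{i<j}\phi(x_i-x_j)\lambda_0\big((x_i+x_j)/2\big)$. Here $\phi$ is a smooth radial potential supported in $B(0,1/2)$, and $\lambda_0$ is a smooth radial probability density supported in $B(0,1/4)$. We take $\mathbf 1_{B(0,1/2)}\le\lambda\le1$, and $\vartheta$ smooth, compactly supported and equal to $1$ on $[0,n_*]$. Then $U=\beta\sum_{i<j}\phi(x_i-x_j)$ whenever no unit ball contains more than $n_*$ particles.

For a vector field $\xi$ on $\mathbb T$, write $\xi\cdot\nabla=\sum_i\xi(x_i)\cdot\nabla_i$. The identity $\sum_i\nabla_iw_z=-\nabla_zw_z$ gives

$$
\xi\cdot\nabla U=\int\Big[(\xi-\xi(z))\cdot\nabla w_z+w_z\operatorname{div}\xi(z)\Big]dz=\sum_{a,b}\int\partial_b\xi_a\,d\mathcal T_{ab}, \tag{2}
$$

where $\mathcal T$ is the microscopic stress tensor, in the manner of Irving and Kirkwood:

$$
\mathcal T=\int\Big[w_z\,\mathrm{Id}\,\delta_z+\sum_i\nabla_iw_z\otimes(x_i-z)\int_0^1\delta_{z+r(x_i-z)}\,dr\Big]dz .
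$$

For a smooth $1$-periodic function $g$, set $u_g(y)=L\,g(y_2/L)e_1$ and

$$
S_g=u_g\cdot\nabla U=\int g'(y_2/L)\,\mathcal T_{12}(dy)=\int s_z\,dz,\qquad s_z=(u_g-u_g(z))\cdot\nabla w_z .
$$

Thus $S_g$ is the shear stress tested against $g'$. With $\gamma=\eta/L$, the imposed flow $\eta F=\gamma u_h$ has local shear rate $\gamma h'(y_2/L)$.

The generator of (1) is $\mathcal L_\eta=\mathcal L_0+\gamma u_h\cdot\nabla$, with $\mathcal L_0=\Delta-\nabla U\cdot\nabla$. We write $P_t=\mathrm e^{t\mathcal L_0}$. The invariant probability measure $\nu_\eta$ is unique, and $\nu_0\propto\mathrm e^{-U}dx$. The density of $\nu_\eta$ is smooth, positive, symmetric in the labels and, at fixed $N$ and $L$, smooth in $\eta$. For $R=F\cdot\nabla U=S_h/L$, the response, the transport coefficient and the standard estimator are

$$
\alpha_{R,\eta}=\frac{\nu_\eta(R)}\eta,\qquad\alpha_R=\lim_{\eta\to0}\alpha_{R,\eta},\qquad\widehat\Phi_{\eta,t}=\frac1{\eta t}\int_0^tR(X_s)\,ds .
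$$

### 2.2 Main Results

We consider arbitrary sequences of parameters such that

$$
L\to\infty,\qquad N/L^d\to\rho\in(0,\infty),\qquad\gamma=\eta/L\to0. \tag{3}
$$

**Theorem 1.** *There exists $\varepsilon_\star>0$, depending only on $d$ and $h$, with the following property. Suppose that Assumptions 1 and 2 hold and that $\varepsilon(1+\rho)\le\varepsilon_\star$. Let $g$ be smooth and $1$-periodic.*

*(a) There is a function $c\ge0$, depending only on $w$ and $\rho$, such that along (3)*

$$
L^{-d}\,\nu_0(S_h\,P_tS_g)\longrightarrow c(t)\int_0^1g'h',\qquad t\ge0 .
$$

*The Green–Kubo viscosity $\kappa=\int_0^\infty c(t)\,dt$ is finite. It is positive unless the interparticle forces vanish identically.*

*(b) Along (3), with $\eta\ne0$,*

$$
\frac{\nu_\eta(S_g)}{\gamma L^d}\longrightarrow\kappa\int_0^1g'h'. \tag{4}
$$

*In particular, $L^{2-d}\alpha_{R,\eta}$ and $L^{2-d}\alpha_R$ both converge to $\kappa\int_0^1(h')^2$.*

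Equation (4) is the weak form of Newton's law: the mean stress is $\kappa$ times the local shear rate. No relation between $\gamma$ and $L$ is imposed. Hence

$$
\lim_{\gamma\to0}\ \limsup_{L\to\infty,\ N/L^d\to\rho}\ \left|\frac{\nu_{\gamma L}(S_g)}{\gamma L^d}-\kappa\int_0^1g'h'\right|=0 .
$$

Note that $\alpha_R/N$ is of order $L^{-2}$. The theorem identifies this small quantity up to a vanishing *relative* error, for forces that may be almost of order $L$.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $X_0\sim\nu_\eta$. If (3) holds, $t\to\infty$ and $\eta^2L^{d-2}t\to\infty$, then*

$$
\mathbb E\left|L^{2-d}\,\widehat\Phi_{\eta,t}-\kappa\int_0^1(h')^2\right|\longrightarrow0 .
$$

For example, $\eta\ne0$ may be kept fixed while $t$ tends to infinity arbitrarily slowly.

### 2.3 Key Idea of Proof

For $T\ge1$, define

$$
\Psi=\int_0^T\Big(1-\frac tT\Big)P_tS_g\,dt,\qquad\overline S=\frac1T\int_0^TP_tS_g\,dt,\qquad\Theta_t=u_h\cdot\nabla P_tS_g .
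$$

Since $\mathcal L_0\Psi=\overline S-S_g$,

$$
S_g=-\mathcal L_\eta\Psi+\gamma\int_0^T\Big(1-\frac tT\Big)\Theta_t\,dt+\overline S. \tag{5}
$$

The first term has mean zero under $\nu_\eta$. The second is almost a sum of local functions, so that it is determined by the local statistics of $\nu_\eta$. For the third we prove a bound of order $|\gamma|N/\sqrt T$, although there is no uniform spectral gap.

**Notation.** Constants $C$ may depend on $d,h,g,\rho$, and on further parameters shown as subscripts. Constants $C_d$ depend only on $d$. No constant depends on $N$, $L$ or $\eta$. We assume throughout the hypotheses of Theorem 1, with $\varepsilon_\star\le1$ to be decreased finitely many times. We also assume $\rho/2\le N/L^d\le2\rho$.

Let $n_D$ be the number of particles in $D$, and $n_z=n_{B(z,1)}$. Let $E(y,x)$ be the change of energy when a particle at $y$ is added to $x$. Assumption 1 gives

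$$
|E|+|\nabla_iU|+|\nabla^2U|\le C_d\varepsilon,\qquad|s_z|+|\nabla s_z|+|\nabla^2s_z|\le C\sqrt{n_z},\qquad|\nabla S_g|^2\le CN. \tag{6}
$$

Fix a smooth radial probability density $\chi$ supported in $B$, with $\chi(0)>0$. For $1\le\ell\le L/10$, let $\chi_\ell=\ell^{-d}\chi(\cdot/\ell)$ and

$$
\varrho_\ell=\sum_i\chi_\ell(\cdot-x_i),\qquad\tau_\ell=\chi_\ell*\mathcal T,\qquad M=\int\varrho_1^2,\qquad\Lambda_z=\sum_i\mathrm e^{-|x_i-z|/2}.
$$

Then

$$
N\le CM,\qquad\int\Lambda_z^2\,dz\le CM,\qquad P_tM\le C_TM\quad(t\le T). \tag{7}
$$

The first bound keeps the diagonal terms of $M$, and the second is Young's convolution inequality. For the third, (6) shows that particle $i$ moves by at most $Ct+\sqrt2|W_i(t)|$ when $\eta=0$. Minkowski's inequality then gives $P_t(n_z^2)\le C_T\Lambda_z^2$.

## 3 Relaxation of the Shear Stress

Call a probability measure $\mu=f\nu_0$ *admissible* if $f$ is smooth, positive and symmetric in the labels. With $v=\nabla\log f=(v_1,\dots,v_N)$, set

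$$
I(\mu)=\mu(|v|^2),\qquad K(\mu)=\sum_{i,j}\mu\big(\|\nabla_iv_j\|_{\rm HS}^2\big).
$$

### 3.1 Decay of the Fisher Information

The energy is not convex. The next result shows that the symmetry of $f$ compensates for this. It can be seen as an analytic counterpart of the suggestion in [4] to match particles by proximity rather than by label. Symmetry also enters the proof by Guillen and Silvestre [11] that the Fisher information decreases along the Landau equation.

**Proposition 1.** *For every admissible $\mu$,*

$$
I(\mu)\le C_dL^2K(\mu),\qquad\frac d{dt}I(\mu P_t)\le-K(\mu P_t).
$$

*Proof.* By (6), the weight $\mathrm e^{-U}$, viewed as a function of one or two particles, is within a factor $C_d$ of a constant. We may therefore use Lebesgue measure in one or two variables at a time.

*Step 1.* Integration by parts gives

$$
\int f|v_i|^4dx_i=-\int f\operatorname{div}_i(|v_i|^2v_i)\,dx_i\le C_d\int f|v_i|^2\,\|\nabla_iv_i\|_{\rm HS}\,dx_i .
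$$

By the Cauchy–Schwarz inequality,

$$
\sum_i\mu(|v_i|^4)\le C_dK(\mu). \tag{8}
$$

Moreover

$$
\nabla_i\nabla_j\sqrt f=\sqrt f\,\big(\tfrac12\nabla_iv_j+\tfrac14v_i\otimes v_j\big). \tag{9}
$$

The function $\nabla_i\sqrt f$ has zero integral in $x_i$. The Poincaré inequality on $\mathbb T$, together with (8) and (9), proves the first claim.

*Step 2.* Partition $\mathbb T$ into unit cubes $Q$, and let $Q^*$ be the concentric cube of side $9$. Set

$$
O_Q=\min_{a\in\mathbb R^d}\sum_{x_i\in Q^*}|v_i-a|^2=\frac1{2n_{Q^*}}\sum_{x_i,x_j\in Q^*}|v_i-v_j|^2,
$$

with $O_Q=0$ if $Q^*$ is empty. We claim that

$$
|\nabla^2U(v,v)|\le C_d\varepsilon\sum_QO_Q. \tag{10}
$$

Fix the configuration at which (10) is to be checked, and let $J_Q$ be the set of labels of its particles in $Q$. Take a smooth $\lambda$ supported in $B(0,2)$, with $\mathbf 1_B\le\lambda\le1$. Keeping the sets $J_Q$ fixed, define

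$$
m=\sum_i\lambda(x_i-z),\qquad m_Q=\sum_{i\in J_Q}\lambda(x_i-z),\qquad U^Q=\int\frac{m_Q}m\,w_z\,dz .
$$

The integrand is smooth, because $w_z=0$ where $m<1$. We have $|\nabla m|+|\nabla m_Q|\le C_d\sqrt m$ and $|\nabla^2m|+|\nabla^2m_Q|\le C_d$. Hence the first two derivatives of $m_Q/m$ are bounded by $C_d$ where $m\ge1$.

At the chosen configuration, only points $z$ within distance $2$ of $Q$ contribute to $\nabla^2U^Q$. This Hessian thus has norm at most $C_d\varepsilon$ and involves only particles in $Q^*$. It annihilates the vectors $(a,\dots,a)$, since $U^Q$ is translation invariant. As $U=\sum_QU^Q$, this proves (10).

*Step 3.* Fix $i\ne j$ and all the other particles. The function $(\nabla_i-\nabla_j)\sqrt f$ changes sign when $x_i$ and $x_j$ are exchanged. It therefore has zero integral on $Q^*\times Q^*$. By the Poincaré inequality on this cube and (9),

$$
\int_{Q^*\times Q^*}f|v_i-v_j|^2\le C_d\int_{Q^*\times Q^*}f\,(b_i+b_j),\qquad b_i=|v_i|^4+\sum_k\|\nabla_kv_i\|_{\rm HS}^2 .
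$$

The number $n_{Q^*}$ is constant in these integrals. Divide by it, integrate over the other particles and sum over the pairs. This yields $\mu(O_Q)\le C_d\,\mu\big(\sum_{x_i\in Q^*}b_i\big)$. With (8) and (10), we get $|\mu(\nabla^2U(v,v))|\le C_d\varepsilon K(\mu)$.

The Bakry–Émery identity [1] reads

$$
\frac d{dt}\Big|_{t=0}I(\mu P_t)=-2K(\mu)-2\mu\big(\nabla^2U(v,v)\big).
$$

Since $\mu P_t$ is admissible, the second claim follows for $\varepsilon_\star$ small. ∎

### 3.2 Bounds on the Stress by Cluster Reflections

A direct integration by parts only gives $|\mu(S_g)|\le CL\sqrt{NI(\mu)}$. We remove the factor $L$ by reflecting a random cluster of particles, which reverses the stress and preserves the Gibbs measure. The construction borrows from the Edwards–Sokal representation [7] and from geometric cluster algorithms [6].

**Proposition 2.** *For every admissible $\mu$,*

$$
|\mu(S_g)|\le C\sqrt{NI(\mu)}, \tag{11}
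$$

$$
|\mu(S_g)|\le C\sqrt{NK(\mu)}+C\mu(M)^{1/4}I(\mu)^{3/4}. \tag{12}
$$

We first record a Poincaré inequality.

**Lemma 1.** *Let $D\subset\mathbb T$ be a face-connected union of cubes of a unit grid, and let $\mathsf m$ be the uniform probability measure on $D^n$. For smooth $\phi$ with values in any Euclidean space,*

$$
\mathsf m\big(|\phi-\mathsf m(\phi)|\big)\le C_d|D|\,\mathsf m\big(\|\nabla\phi\|_{\rm HS}\big).
$$

*Proof.* Let first $n=1$ and $\phi$ be scalar. The averages of $\phi$ on two adjacent cubes differ by at most $C_d$ times the integral of $|\nabla\phi|$ over their union. Summing along self-avoiding paths, any two cube averages differ by at most $C_d\int_D|\nabla\phi|$. The Poincaré inequality on each cube completes this case.

By the theorem of Bobkov and Houdré [3], such an $L^1$ Poincaré inequality passes to all tensor powers, for the Euclidean norm of the gradient, at the cost of a universal factor. For vector-valued $\phi$, apply the scalar inequality to $\xi\cdot\phi$ and average over a standard Gaussian vector $\xi$. ∎

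*Proof of Proposition 2.* Fix $z$ and take it as the origin. Split $u_g(z+y)-u_g(z)$ into its odd and even parts in $y_2$. On $B$, they are bounded by $C$ and $C/L$ respectively. Correspondingly,

$$
s_z=s_z'+L^{-1}s_z'',\qquad|s_z'|+|s_z''|\le C\sqrt{n_z}.
$$

Both $s_z'$ and $s_z''$ are odd under $\sigma_1$, and $s_z'$ is also odd under $\sigma_2$.

*Step 1: the cluster.* For $a\in(\mathbb Z/L\mathbb Z)^d$, let $Q_a$ and $Q_a^+$ be the cubes of sides $1$ and $3$ centered at $a$. Set $U_a=\int_{Q_a}w_y\,dy$. Then $U=\sum_aU_a$ and $|U_a|\le\varepsilon$, and $U_a$ depends only on the particles in $Q_a^+$.

Given the configuration, mark the sites independently with probabilities

$$p_a=1-\mathrm e^{U_a-\varepsilon}\in[0,2\varepsilon].$$

Call a site open if it is $0$, or if its orbit under the group generated by $\sigma_1,\sigma_2$ contains a marked site. Call $a$ and $b$ adjacent if $|a-b|_\infty\le2$. The open cluster of $0$ is invariant under both reflections. Let $A$ be an invariant connected set containing $0$, and let $\partial A$ be the set of sites outside $A$ that are adjacent to it. The cluster equals $A$ with probability

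$$
\pi_A=\prod_{\text{orbits }o\subset A\setminus\{0\}}\Big(1-\prod_{a\in o}(1-p_a)\Big)\prod_{a\in\partial A}(1-p_a)\le(8\varepsilon)^{(|A|-1)/4},
$$

and $\sum_A\pi_A=1$.

The set $D=\bigcup_{a\in A}Q_a^+$ is symmetric and face-connected, with $|D|\le3^d|A|$. We claim that $\pi_A\mathrm e^{-U}$ is unchanged when $\sigma_1$ or $\sigma_2$ is applied *only to the particles in $D$*. Indeed, the factors indexed by $A$ depend only on these particles, and their product is invariant. For $a\in\partial A$, the factor $(1-p_a)\mathrm e^{-U_a}=\mathrm e^{-\varepsilon}$ is constant. The remaining factors do not involve the particles in $D$.

*Step 2: conditional estimates.* Let $\mathcal F_D$ be the $\sigma$-field generated by the set $J$ of labels in $D$ and the positions of the other particles. Fix these data, and let $\mathsf m$ be uniform on $D^J$. The oscillation of $U$ on $D^J$ is at most $2\varepsilon5^d|A|$. Set

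$$
|v|_D^2=\sum_{i\in J}|v_i|^2,\qquad\|\nabla v\|_D^2=\sum_{i,j\in J}\|\nabla_iv_j\|^2_{\rm HS},\qquad q_A=|A|^2\mathrm e^{2\varepsilon5^d|A|}(8\varepsilon)^{(|A|-1)/4}.
$$

For $s\in\{s_z',s_z''\}$, the function $s\pi_A\mathrm e^{-U}$ is odd under $\sigma_1$ on $D^J$. We may thus replace $f$ by $f-\mathsf m(f)$ in $\mathsf m(s\pi_A\mathrm e^{-U}f)$. Lemma 1 gives

$$
|\mu(s\pi_A\mid\mathcal F_D)|\le Cq_A\sqrt{n_D}\;\mu\big(|v|_D\mid\mathcal F_D\big). \tag{13}
$$

If $|A|\le L/10$, then $D\subset(-L/2,L/2)^d$, and affine functions on $D^J$ are well defined. Every coordinate is even under $\sigma_1$ or under $\sigma_2$. Hence $s_z'\pi_A\mathrm e^{-U}$ is orthogonal to all affine functions. Apply Lemma 1 to $f-\mathsf m(\nabla f)\cdot x$ and then to $\nabla f$, with derivatives taken in the variables of $J$. Since $\nabla^2f=f(\nabla v+v\otimes v)$, we obtain

$$
|\mu(s_z'\pi_A\mid\mathcal F_D)|\le Cq_A\sqrt{n_D}\;\mu\big(\|\nabla v\|_D+|v|_D^2\mid\mathcal F_D\big). \tag{14}
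$$

*Step 3: summation.* There are at most $(\mathrm e5^d)^j$ connected sets of $j$ sites containing $0$. Thus $\sum_A|A|^2q_A\le C_d$ for $\varepsilon_\star$ small. When $z$ varies, $D$ is translated, and

$$
\int n_D\,dz=|D|N,\quad\int n_D^2\,dz\le C|D|^2M,\quad\int\mu(|v|_D^2)\,dz=|D|I,\quad\int\mu(\|\nabla v\|_D^2)\,dz\le|D|K .
$$

Take expectations in (13), integrate in $z$, use the Cauchy–Schwarz inequality and sum over $A$. This proves (11).

The same computation bounds the contributions of $L^{-1}s_z''$ and of the sets with $|A|>L/10$ by $CL^{-1}\sqrt{NI}$. By Proposition 1, this is at most $C\sqrt{NK}$. For the remaining terms, fix $n_0>0$. Use (14) on $\{n_D\le n_0\}$. On the complement, use (13) and $\sqrt{n_D}\le n_D/\sqrt{n_0}$. The total is at most

$$
C\Big(\sqrt{NK}+\sqrt{n_0}\,I+\sqrt{\mu(M)I/n_0}\Big).
$$

Optimizing in $n_0$ gives (12). ∎

**Corollary 1.** *We have $I(\nu_\eta)=\gamma\,\nu_\eta(S_h)\le C\gamma^2N$. Moreover, for every admissible $\mu$ and every $\gamma\ne0$,*

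$$
|\mu(\overline S)|\le\delta\left(|\gamma|\,\mu(M)+\frac{I(\mu)}{|\gamma|}\right),\qquad\delta=\frac C{\sqrt T}+C_T\sqrt{|\gamma|}. \tag{15}
$$

*Proof.* Since $u_h$ is divergence free,

$$
\nu_0(u_h\cdot\nabla\phi)=\nu_0(S_h\phi)\quad\text{for every smooth }\phi. \tag{16}
$$

With $f=d\nu_\eta/d\nu_0$, the equality $\nu_\eta(\mathcal L_\eta\log f)=0$ thus reads $I(\nu_\eta)=\gamma\nu_\eta(S_h)$. The first claim follows from (11).

By Proposition 1, both $I(\mu P_t)$ and $\int_0^TK(\mu P_t)\,dt$ are at most $I(\mu)$. Apply (12) to $\mu P_t$, average over $[0,T]$ and use (7):

$$
|\mu(\overline S)|\le C\sqrt{\mu(M)I(\mu)/T}+C_T\,\mu(M)^{1/4}I(\mu)^{3/4}.
$$

Young's inequality gives (15). ∎

## 4 Homogeneity of the Steady State

A small Fisher information per particle forces local equilibrium, as in the entropy method for hydrodynamic limits [12, 20]. It does not prevent the local density from varying over distances much larger than $1/|\gamma|$. We exclude such variations by using the equation of the density, in which the interaction appears under two derivatives.

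### 4.1 An Estimate on the Density

Let $\mathcal A=\Delta-\gamma u_h\cdot\nabla$ act on $L^2(\mathbb T)$, whose norm we denote by $\|\cdot\|$. The following lemma is proved in Appendix A.

**Lemma 2.** *There is a constant $C_*$, depending only on $h$, such that $\|\Delta\varphi\|\le C_*\|(\mathcal A^*+\mathrm i\lambda)\varphi\|$ for all $L$, all $\gamma,\lambda\in\mathbb R$ and all smooth $\varphi$.*

For a field $\phi$ on $\mathbb T$ which depends on the configuration, write $[\phi]^2=L^{-d}\nu_\eta(\|\phi\|^2)$.

**Lemma 3.** *If $|\gamma|$ is small enough, independently of $N$ and $L$, then $\nu_\eta(M)\le CL^d$. Moreover, for every constant matrix $\tau^0$,*

$$
[\varrho_\ell-N/L^d]\le C_*[\tau_\ell-\tau^0]+C\ell^{-d/2}+C_\ell|\gamma|. \tag{17}
$$

*Proof.* Let $X$ be stationary. Apply Itô's formula to $\langle\varrho_\ell,\varphi\rangle=\sum_i(\chi_\ell*\varphi)(X_i)$ and use (2). This gives

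$$
d\varrho_\ell=(\mathcal A\varrho_\ell+G)\,dt+d\mathcal M,\qquad d\mathcal M=-\sqrt2\sum_i\nabla\chi_\ell(\cdot-X_i)\cdot dW_i,
$$

where

$$
\langle G,\varphi\rangle=-\langle\tau_\ell-\tau^0,\nabla^2\varphi\rangle+\gamma\sum_i\int\chi_\ell(y)\big(u_h(X_i)-u_h(X_i+y)\big)\cdot\nabla\varphi(X_i+y)\,dy .
$$

*The source term.* We have $u_h(x+y)-u_h(x)=\big(h'(x_2/L)y_2+\mathrm O(|y|^2/L)\big)e_1$. Since $\chi$ is radial, $y_2\chi_\ell$ is the derivative in $y_2$ of a function supported in $B(0,\ell)$. After an integration by parts, the last sum is therefore bounded by

$$
C_\ell|\gamma|\int n_{B(y,\ell)}\big(|\partial_1\partial_2\varphi|+L^{-1}|\partial_1\varphi|\big)\,dy .
$$

Now $L^{-1}\|\partial_1\varphi\|\le\|\partial_1^2\varphi\|$ and $\|\nabla^2\varphi\|=\|\Delta\varphi\|$. Consequently

$$
\|\Delta^{-1}G\|\le\|\tau_\ell-\tau^0\|+C_\ell|\gamma|\sqrt M .
$$

The semigroup of $\mathcal A$ decays exponentially on functions of mean zero. By duality, Lemma 2 gives $\|(\mathrm i\lambda-\mathcal A)^{-1}G\|\le C_*\|\Delta^{-1}G\|$. Plancherel's theorem in time then yields, along each trajectory,

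$$
\int_0^t\Big\|\int_0^s\mathrm e^{(s-r)\mathcal A}G_r\,dr\Big\|^2ds\le C_*^2\int_0^t\|\Delta^{-1}G_s\|^2ds. \tag{18}
$$

*The mean density.* By uniqueness of $\nu_\eta$, the functions $\bar\varrho=\nu_\eta(\varrho_1)$ and $\bar\tau=\nu_\eta(\tau_1)$ depend only on $y_2$. Testing the equation with functions of $y_2$ shows that $\bar\varrho-\bar\tau_{22}$ is constant. In the definition of $\mathcal T$, each $z$ contributes a mass at most $C\sqrt{n_z}$, located in $B(z,1)$. Thus $\sup|\bar\tau|\le C(\sup\bar\varrho)^{1/2}$, and

$$
\sup\bar\varrho\le N/L^d+C(\sup\bar\varrho)^{1/2}.
$$

It follows that $\nu_\eta(\varrho_\ell(y))\le C$ for all $y$ and $\ell$.

*The noise.* Let $Y_t=\int_0^t\mathrm e^{(t-s)\mathcal A}d\mathcal M_s$. Jensen's inequality and the energy identity for $\mathcal A^*$ give

$$
\mathbb E\langle Y_t,\varphi\rangle^2\le2\int_0^t\!\!\int\nu_\eta(\varrho_\ell)\,|\nabla\mathrm e^{s\mathcal A^*}\varphi|^2\,dy\,ds\le C\|\varphi\|^2 .
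$$

Hence the Fourier modes of wave number at most $1/\ell$ contribute at most $C(L/\ell)^d$ to $\mathbb E\|Y_t\|^2$. For the other modes, Itô's formula for $\|Y\|^2$ gives $\int_0^t\mathbb E\|\nabla Y_s\|^2ds\le tN\|\nabla\chi_\ell\|^2\le CtL^d\ell^{-d-2}$. Altogether,

$$
\frac1t\int_0^t\mathbb E\|Y_s\|^2ds\le C(L/\ell)^d. \tag{19}
$$

Insert (18) and (19) in Duhamel's formula for $\varrho_\ell-N/L^d$, and let $t\to\infty$ at fixed $N$ and $L$. By stationarity,

$$
[\varrho_\ell-N/L^d]\le C_*[\tau_\ell-\tau^0]+C\ell^{-d/2}+C_\ell|\gamma|\,[\varrho_1].
$$

Take $\ell=1$ and $\tau^0=0$. Since $\|\tau_1\|^2\le CN$, we get $[\varrho_1]\le C$ for small $|\gamma|$. Both claims follow. ∎

### 4.2 The Local Limit

A point process $\mathbf G$ on $\mathbb R^d$ is a Gibbs measure with activity $\zeta\ge0$ if

$$
\mathbf G\Big(\sum_{y\in\omega}\phi(y,\omega\setminus y)\Big)=\zeta\int\mathbf G\big(\phi(y,\omega)\,\mathrm e^{-E(y,\omega)}\big)\,dy \tag{20}
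$$

for all measurable $\phi\ge0$. This is equivalent to the Dobrushin–Lanford–Ruelle equations [18].

Regard the contents of the unit cubes as spins. The conditional law of one spin depends on at most $5^d$ others, and has a density between $\mathrm e^{-C_d\varepsilon}$ and $\mathrm e^{C_d\varepsilon}$ with respect to the Poisson law. The rows of Dobrushin's interdependence matrix therefore sum to at most $C_d\varepsilon\le1/2$, for every $\zeta$. Replacing $\zeta$ by $\zeta'$ changes these conditional laws by at most $C_d|\zeta-\zeta'|$ in total variation.

By Dobrushin's uniqueness and comparison theorems [10, Theorems 8.7 and 8.20], there is exactly one Gibbs measure $\mathbf G_\zeta$. It is thus stationary and ergodic. Moreover,

$$
|\mathbf G_\zeta(\phi)-\mathbf G_{\zeta'}(\phi)|\le C_d|\zeta-\zeta'|\sup|\phi| \tag{21}
$$

if $\phi$ depends only on the points in $B(0,2)$. By (20), the density and the mean stress of $\mathbf G_\zeta$ are

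$$
\mathsf r(\zeta)=\zeta+\zeta\,\mathbf G_\zeta\big(\mathrm e^{-E(0,\cdot)}-1\big),
$$

$$
\mathsf t(\zeta)=\mathbf G_\zeta(w)\,\mathrm{Id}+\zeta\,\mathbf G_\zeta\Big(\int_B\nabla_yw(\omega\cup y)\otimes y\;\mathrm e^{-E(y,\omega)}dy\Big).
$$

The three integrands under $\mathbf G_\zeta$ are bounded by $C_d\varepsilon$. In particular, $\mathsf r$ is continuous and $\mathsf r(\zeta)\ge\zeta/2$, so that $\mathsf r(\zeta_\rho)=\rho$ for some $\zeta_\rho\le2\rho$. Write

$$\zeta\mathbf G_\zeta-\zeta_\rho\mathbf G_{\zeta_\rho}=(\zeta-\zeta_\rho)\mathbf G_\zeta+\zeta_\rho(\mathbf G_\zeta-\mathbf G_{\zeta_\rho})$$

and use (21). For $\varepsilon_\star$ small and *all* $\zeta\ge0$, we find

$$
|\mathsf r(\zeta)-\rho|\ge\tfrac12|\zeta-\zeta_\rho|,\qquad\|\mathsf t(\zeta)-\mathsf t(\zeta_\rho)\|_{\rm HS}\le C_d\varepsilon_\star|\zeta-\zeta_\rho|. \tag{22}
$$

Let $\bar\nu_\eta$ be the law of the periodic extension of $x-z$, where $x\sim\nu_\eta$ and $z$ is independent and uniform on $\mathbb T$.

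**Proposition 3.** *Along (3), with $\eta=0$ allowed, $\bar\nu_\eta$ converges weakly to $\mathbf G_{\zeta_\rho}$ for the vague topology on configurations.*

*Proof.* By Lemma 3, the number of points in a bounded set is bounded in $L^2(\bar\nu_\eta)$. The sequence is therefore tight, and local functions growing at most linearly in this number are uniformly integrable. Let $\mathbf P$ be a limit point. It is stationary and has finite local second moments.

*Step 1: $\mathbf P$ is a mixture of Gibbs measures.* Let $\Phi(y,y',\omega)$ be bounded, continuous, local in $\omega$ and compactly supported in $(y,y')$. Consider

$$
\bar\nu_\eta\Big(\sum_{y\in\omega}\int\Phi(y,y',\omega\setminus y)\,\mathrm e^{-E(y',\omega\setminus y)}dy'\Big). \tag{23}
$$

Let $\hat x$ denote the other $N-1$ particles and $f=d\nu_\eta/d\nu_0$. The weight of $(y,y',\hat x)$ in (23) is proportional to $f(y,\hat x)\,\mathrm e^{-E(y,\hat x)-E(y',\hat x)-U(\hat x)}$. Exchanging the first two arguments of $\Phi$ thus amounts to replacing $f(y,\hat x)$ by $f(y',\hat x)$. Integrate the gradient of $f$ along the segment from $y$ to $y'$. By (6) and Corollary 1, the exchange modifies (23) by at most

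$$
C_\Phi L^{-d}\sum_i\nu_\eta(|v_i|)\le C_\Phi|\gamma| .
$$

Under $\mathbf P$, the expression (23) is therefore invariant under the exchange. This is an equality of measures, so it extends to bounded measurable $\Phi$ compactly supported in $(y,y')$.

By the mean ergodic theorem, $\varrho_\ell(0)$ and $\int\chi_\ell(y)\mathrm e^{-E(y,\omega)}dy$ converge in $L^2(\mathbf P)$ as $\ell\to\infty$, and almost surely along a subsequence. Let $\varrho_\infty$ and $a_\infty\ge1/2$ be their lower limits along this subsequence, and set $\zeta=\varrho_\infty/a_\infty$. These functions do not change when a point is added or removed.

Choose $\Phi=\phi(y,\omega)\chi_\ell(y')\vartheta(\zeta)/a_\infty$, where $\vartheta$ is bounded and $\phi$ is bounded, local and compactly supported in $y$. Letting $\ell\to\infty$ in the exchange identity gives

$$
\mathbf P\Big(\vartheta(\zeta)\sum_{y\in\omega}\phi(y,\omega\setminus y)\Big)=\mathbf P\Big(\vartheta(\zeta)\,\zeta\int\phi(y,\omega)\,\mathrm e^{-E(y,\omega)}dy\Big).
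$$

The conditional law given $\zeta$ thus satisfies (20). Hence $\mathbf P=\int\mathbf G_\zeta\,p(d\zeta)$ for a probability measure $p$ with finite mean.

*Step 2: the mixture is trivial.* Take $\tau^0=\mathsf t(\zeta_\rho)$ in (17), and pass to the limit at fixed $\ell$. The left-hand side is lower semicontinuous. The stress term converges, because $|\tau_\ell(0)|^2$ grows at most linearly in the number of points.

Next let $\ell\to\infty$. By ergodicity, $\varrho_\ell(0)\to\mathsf r(\zeta)$ and $\tau_\ell(0)\to\mathsf t(\zeta)$ in $L^2(\mathbf G_\zeta)$. Also $\mathbf G_\zeta(|\tau_\ell(0)|^2)\le C\zeta$. Fatou's lemma and dominated convergence give

$$
\|\mathsf r-\rho\|_{L^2(p)}\le C_*\|\mathsf t-\mathsf t(\zeta_\rho)\|_{L^2(p)}<\infty .
$$

If $2C_*C_d\varepsilon_\star<1$, then (22) forces $p=\delta_{\zeta_\rho}$. ∎

## 5 Finite-Time Response and Synchronous Coupling

**Proposition 4.** *For $t\le T$, we have $|\Theta_t|+|\nabla P_tS_g|^2\le C_TN$. There is a function $c$, depending only on $w$ and $\rho$, such that along (3), with $\eta=0$ allowed,*

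$$
\nu_\eta\left(\Big|L^{-d}\Theta_t-c(t)\int_0^1g'h'\Big|\right)\longrightarrow0 .
$$

Translation invariance gives $\sum_i\partial_{x_{i,1}}P_ts_z=-\partial_{z_1}P_ts_z$. The vector $u_h(z)$ is parallel to $e_1$ and independent of $z_1$. Therefore

$$
\Theta_t=\int\theta_z\,dz,\qquad\theta_z=(u_h-u_h(z))\cdot\nabla P_ts_z .
$$

This defines $\theta_z$ for any number of particles. We first show that it is almost local.

**Lemma 4.** *For $t\le T$, $r\ge1$ and $L$ large enough in terms of $T$,*

$$
|\theta_z(x)|\le C_T\Lambda_z,\qquad|\theta_z(x)-\theta_z(x\cap B(z,r))|\le C_T\,\mathrm e^{-r/4}(1+\Lambda_z)^{3/2}.
$$

*The first bound holds for every $L$.*

*Proof.* Let $X$ solve (1) with $\eta=0$ and $X(0)=x$. Then

$$
\theta_z(x)=\mathbb E\big[\nabla s_z(X(t))\cdot Z(t)\big],\qquad\dot Z=-\nabla^2U(X)Z,\qquad Z_i(0)=u_h(x_i)-u_h(z).
$$

Let $\psi=\chi*\mathrm e^{-|\cdot-z|}$. This function is comparable to $\mathrm e^{-|\cdot-z|}$, and $|\nabla\psi|+|\nabla^2\psi|\le C\psi$. By (6), the drift and diffusion coefficients of $\psi_i=\psi(X_i)$ are bounded by $C\psi_i$. Let $a_i\ge0$ be adapted and absolutely continuous, and let $\Sigma=\sum_i\psi_ia_i$. Itô's formula and Gronwall's lemma show that

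$$
\sum_i\psi_i\dot a_i\le C_T\Sigma\ \text{ on }[0,T]\quad\Longrightarrow\quad\mathbb E\,\Sigma(t)^2\le C_T\Sigma(0)^2. \tag{24}
$$

Consider $\mathcal Q=\sum_i\psi_i(1+|Z_i|^2)$. Since $\nabla^2U=\int\nabla^2w_y\,dy$,

$$
\sum_i\psi_i\frac d{dt}|Z_i|^2\le C\int\psi(y)\sum_{X_i\in B(y,1)}|Z_i|^2\,dy\le C\mathcal Q .
$$

As $|Z_i(0)|\le C|x_i-z|$, we get $\mathbb E\mathcal Q^2\le C_T\Lambda_z^2$. The first claim follows, because $|\nabla s_z\cdot Z|\le C\mathcal Q$ by (6).

Let $J$ be the set of labels initially in $B(z,r)$. Let $(X',Z')$ be the system made of these particles alone, driven by the same Brownian motions. Tangent vectors and derivatives of this system are extended by zero outside $J$. By (6), $|X_i-X_i'|\le CT$ for $i\in J$. With $b=1+CT$, a particle which affects $w_y$ in either system thus satisfies $X_i\in B(y,b)$. Define

$$
a_i=\begin{cases}|X_i-X_i'|^2,&i\in J,\\1,&i\notin J,\end{cases}\qquad\Gamma=\sum_i\psi_ia_i,\qquad e_y^2=\sum_{X_i\in B(y,b)}a_i .
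$$

Then

$$
|\nabla^jw_y(X)-\nabla^jw_y(X')|\le2e_y,\qquad j=1,2. \tag{25}
$$

Indeed, if a label outside $J$ occurs in $e_y$, then $e_y\ge1$. Otherwise the mean value theorem applies.

By (25), $\sum_i\psi_i\dot a_i\le C_T\int\psi(y)e_y^2\,dy\le C_T\Gamma$. Hence (24) gives $(\mathbb E\Gamma^2)^{1/2}\le C_T\mathrm e^{-r/2}\Lambda_z$.

Next let $\Xi=\sum_i\psi_i^2|Z_i-Z_i'|^2$. We have

$$
\frac d{dt}(Z-Z')=-\nabla^2U(X')(Z-Z')-\big(\nabla^2U(X)-\nabla^2U(X')\big)Z .
$$

By (25), the drift of $\Xi$ is at most

$$
C_T\,\Xi+C_T\int\psi(y)^2e_y^2\sum_{X_i\in B(y,b)}|Z_i|^2\,dy\le C_T(\Xi+\mathcal Q\,\Gamma).
$$

Since $\Xi(0)\le C\mathrm e^{-r/2}\Lambda_z$, it follows that $\mathbb E\,\Xi\le C_T\mathrm e^{-r/2}(1+\Lambda_z)^2$.

Finally, $B(z,b)$ contains at most $C_T\mathcal Q$ particles of $X$. By (6) and the argument used for (25),

$$
|\nabla s_z(X)\cdot Z-\nabla s_z(X')\cdot Z'|\le C_T\big(\mathcal Q\sqrt\Gamma+\sqrt{\mathcal Q\,\Xi}\big).
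$$

The Cauchy–Schwarz inequality concludes the proof. ∎

*Proof of Proposition 4.* The first bounds follow from Lemma 4, from $\int\Lambda_z\,dz\le CN$, and from (6).

On $\mathbb R^d$, let $u^\infty(y)=y_2e_1$. For finite configurations, define $\theta^\infty=u^\infty\cdot\nabla P_t(u^\infty\cdot\nabla w)$, where $P_t$ is now the equilibrium semigroup on $\mathbb R^d$. Lemma 4 holds for $\theta^\infty$ with the same proof. Hence, with $\phi_r(\omega)=\theta^\infty(\omega\cap B(0,r))$, the limit

$$
c(t)=\lim_{r\to\infty}\mathbf G_{\zeta_\rho}(\phi_r)
$$

exists. It depends only on $w$ and $\rho$.

By Lemmas 3 and 4 and by (7), replacing $\theta_z(x)$ with $\theta_z(x\cap B(z,r))$ changes $L^{-d}\Theta_t$ by at most $C_T\mathrm e^{-r/4}$ in $L^1(\nu_\eta)$. For fixed $r$ and $n$,

$$
\theta_z(z+\omega)-(g'h')(z_2/L)\,\theta^\infty(\omega)\longrightarrow0
$$

uniformly in $z$ and in $\omega\in B(0,r)^n$. Indeed, $u_g(z+\cdot)-u_g(z)-g'(z_2/L)u^\infty$ tends to zero locally in $C^1$, and likewise for $h$. Moreover, the two $n$-particle dynamics agree until some particle has moved a distance $L/8$. Both terms above are bounded by $C_Tn$. By uniform integrability, it remains to study

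$$
L^{-d}\int(g'h')(z_2/L)\,\phi_r(x-z)\,dz .
$$

Replacing $\phi_r$ by $\phi_{r,\ell}(\omega)=\int\chi_\ell(y)\phi_r(\omega-y)\,dy$ produces an error at most $C_{T,r}\,\ell/L$. The function $\phi_{r,\ell}$ is continuous, local and of linear growth. By Proposition 3,

$$
\bar\nu_\eta\big(|\phi_{r,\ell}-\mathbf G_{\zeta_\rho}(\phi_r)|\big)\longrightarrow\mathbf G_{\zeta_\rho}\big(|\phi_{r,\ell}-\mathbf G_{\zeta_\rho}(\phi_r)|\big).
$$

The right-hand side vanishes as $\ell\to\infty$, by ergodicity. We conclude by letting $r\to\infty$. ∎

## 6 Proofs of the Main Results

### 6.1 Proof of Theorem 1

By (16), $\nu_0(\Theta_t)=\nu_0(S_hP_tS_g)$. Proposition 4 with $\eta=0$ thus gives the convergence in (a). Taking $g=h$ shows that $c\ge0$, by reversibility.

Integrate (5) against $\nu_\eta$. By Corollary 1 and Lemma 3, $|\nu_\eta(\overline S)|\le C\delta|\gamma|L^d$. Proposition 4 and dominated convergence then give, for each $T$,

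$$
\limsup\left|\frac{\nu_\eta(S_g)}{\gamma L^d}-\int_0^T\Big(1-\frac tT\Big)c(t)\,dt\int_0^1g'h'\right|\le\frac C{\sqrt T}.
$$

For $g=h$, the first term is bounded by Corollary 1. Monotone convergence shows that $\kappa<\infty$, and letting $T\to\infty$ proves (4).

Since $L^{2-d}\alpha_{R,\eta}=\nu_\eta(S_h)/(\gamma L^d)$, the claim on $\alpha_{R,\eta}$ follows. To treat $\alpha_R$, apply it to a sequence $\eta\to0$ chosen so that $|\alpha_{R,\eta}-\alpha_R|\le1/L$.

It remains to prove positivity. The spectral theorem gives $\nu_0(S_hP_tS_h)\ge\nu_0(S_h^2)-t\,\nu_0(|\nabla S_h|^2)$. Hence $c(t)\ge c(0)-Ct$, and it suffices to show that $c(0)>0$.

Let $U_n$ be the energy of $n$ particles in $\mathbb R^d$. If $u^\infty\cdot\nabla U_n\equiv0$, then $U_n$ is invariant under the linear shear flow. This flow separates the points of almost every configuration, so that $U_n$ is constant. Unless all forces vanish, there are therefore $n$ and $r$ such that $u^\infty\cdot\nabla U_n$ is not identically zero on $B(0,r)^n$. Being odd under $\sigma_1$, it is not constant there.

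Place a number of order $L^d$ of disjoint balls $B(z,r+3)$ in a slab where $|h'(z_2/L)|$ is bounded below. Under $\nu_0$, condition on the labels in each inner ball $B(z,r)$ and on the positions of all other particles. The contents of the inner balls are then independent, and $S_h$ is a sum of functions of one inner ball each.

Call a ball good if $n_{B(z,r)}=n_{B(z,r+3)}=n$. A good ball contributes $h'(z_2/L)\,u^\infty\cdot\nabla U_n+\mathrm O(1/L)$ to $S_h$, and this term has conditional variance bounded below. The probability of being good is bounded below, by Proposition 3 and the translation invariance of $\nu_0$. Thus $\liminf L^{-d}\nu_0(S_h^2)>0$. ∎

### 6.2 Proof of Theorem 2

Take $g=h$, and write $\nu=\nu_\eta$ and $v=\nabla\log(d\nu/d\nu_0)$. We have

$$
L^{2-d}\,\widehat\Phi_{\eta,t}=\frac1{\gamma L^dt}\int_0^tS_h(X_s)\,ds,
$$

and $\gamma^2Nt\to\infty$ by hypothesis. Fix $T$ and consider the three terms of (5).

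*First term.* Since $|\nabla\Psi|^2\le C_TN$, Itô's formula gives

$$
\mathbb E\Big|\int_0^t\mathcal L_\eta\Psi(X_s)\,ds\Big|\le2\nu(|\Psi|)+C_T\sqrt{Nt}.
$$

By (11) and Proposition 1, $|\mu(\Psi)|\le C_T\sqrt{NI(\mu)}$ for every admissible $\mu$. Apply this to $\nu$ and to $\mu\propto\big(2+\tanh(\Psi/\sqrt N)\big)\nu$. Both measures satisfy $I\le C_T(1+\gamma^2N)$. Since $|a|\le a\tanh a+1$, we obtain $\nu(|\Psi|)\le C_T(\sqrt N+|\gamma|N)$. For $t\ge1$, the first term thus contributes at most $C_T\big(t^{-1}+(\gamma^2Nt)^{-1/2}\big)$, which tends to zero.

*Second term.* By stationarity and Proposition 4, its contribution converges in $L^1$ to $\int_0^T(1-s/T)c(s)\,ds\int_0^1(h')^2$.

*Third term.* We use a Feynman–Kac bound, as is customary in the theory of hydrodynamic limits. Let $\phi$ be smooth, positive and symmetric, with $\nu(\phi^2)=1$. Then $I(\phi^2\nu)\le8\nu(|\nabla\phi|^2)+2\nu(\phi^2|v|^2)$. By (15), the functions

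$$
V_\pm=\frac18\Big(\pm\frac{|\gamma|}\delta\,\overline S-\gamma^2M-2|v|^2\Big)
$$

satisfy $\nu(V_\pm\phi^2)\le\nu(|\nabla\phi|^2)$. By homogeneity, this inequality applies to $\phi_t(x)=\mathbb E_x\exp\int_0^tV_\pm(X_s)\,ds$. Hence

$$
\frac d{dt}\nu(\phi_t^2)=2\nu(V_\pm\phi_t^2)-2\nu(|\nabla\phi_t|^2)\le0 .
$$

It follows that $\nu(\phi_t)\le1$. The positive part of $\int_0^tV_\pm(X_s)\,ds$ therefore has expectation at most $1$. With Corollary 1 and Lemma 3, this gives

$$
\frac1{|\gamma|L^dt}\,\mathbb E\Big|\int_0^t\overline S(X_s)\,ds\Big|\le C\delta\Big(1+\frac1{\gamma^2Nt}\Big).
$$

The upper limit of the right-hand side is at most $C/\sqrt T$. Letting $T\to\infty$ concludes the proof. ∎

## 7 Extensions and Perspectives

- **Unbounded energy densities.** Assumption 1 makes the estimates of Sections 3 and 4 hold at every local density. For uncapped pair potentials, one would have to show that overcrowded regions carry a stress $\mathrm o(\gamma)$ per unit volume in the steady state. We do not know how to do this.
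- **Rates.** The truncation in time is quantitative, by (15). Proposition 3 relies on compactness, and a quantitative version of it is the main ingredient missing for a rate in (4).
- **Kinetic Langevin dynamics.** The proof uses ellipticity in the positions. The closure of [13] for underdamped dynamics is not covered.

## Appendix A: Proof of Lemma 2

Estimates of this type are known for Schrödinger operators with complex potentials; see for instance [17]. We give a direct proof with the uniformity that we need.

Rescale $\mathbb T$ to the unit torus, and expand in Fourier series in all variables except $y_2$. On each mode, the operator becomes, up to a constant factor,

$$
H=-\partial^2+q+\mathrm iV,\qquad V=bh-\lambda,
$$

with $b,\lambda\in\mathbb R$ and $q\ge0$. Moreover $q\ge1$ whenever $b\ne0$. We must bound $\|(-\partial^2+q)\psi\|$ by $C\|H\psi\|$. This is immediate if $b=0$. Otherwise, it suffices to prove $\|V\psi\|\le C\|H\psi\|$.

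The real part of $\langle H\psi,\psi\rangle$ gives

$$
\|\psi'\|^2+\|\psi\|^2\le\|H\psi\|\,\|\psi\|. \tag{26}
$$

Thus $\|H(\vartheta\psi)\|\le C_\vartheta\|H\psi\|$ for every smooth $\vartheta$. Using a partition of unity which depends only on $h$, we may assume that $\psi$ is supported in an interval of one of the two kinds described below. On each of them we find $m>0$ such that

$$
|V'|^2\le C(m^3+m^2|V|),\qquad\big|\{|V|\le m\}\big|\le Cm^{-1/2}. \tag{27}
$$

On an interval where $|h'|$ is bounded below, take $m=|b|^{2/3}$.

On a small interval around a critical point $y_0$, the function $|V'|^2$ is comparable to $|b|\,|V-V_0|$, where $V_0=V(y_0)$. Take $m=\max(|bV_0|^{1/3},|b|^{1/2})$. The first bound in (27) is then clear. The measure in the second is at most

$$
C\int_{-m}^m\frac{ds}{\sqrt{|b|\,|s-V_0|}}\le\frac{Cm}{\sqrt{|b|(m+|V_0|)}}\le Cm^{-1/2}.
$$

Set $A_0=\|H\psi\|$, $A_1=\|V\psi\|$ and $A_2=m\|\psi\|$. By (26), $\|\psi'\|^2\le A_0A_2/m$. Split $\|\psi\|^2$ according to whether $|V|>m$, and use $\sup|\psi|^2\le2\|\psi\|\|\psi'\|$. With (27), this gives

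$$
A_2^2\le A_1^2+CA_2\sqrt{A_0A_2},\qquad\text{hence}\qquad A_2\le C(A_0+A_1).
$$

By (27) again, $\|V'\psi\|^2\le Cm(A_2^2+A_1A_2)$. The imaginary part of $\langle H\psi,V\psi\rangle$ now yields

$$
A_1^2\le A_0A_1+\|V'\psi\|\,\|\psi'\|\le A_0A_1+CA_0^{1/2}(A_0+A_1)^{3/2}.
$$

Therefore $A_1\le CA_0$. ∎
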